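# Rank Preservation Under Monotonic Single Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonic matrix completion models a data matrix as $g(Z)$, where $Z$ has low rank and an unknown function $g$ is applied entrywise. The model is motivated by the observation that $g(Z)$ usually has high rank. This paper determines when it does not. Suppose that the rows and columns of $Z$ depend analytically on latent parameters. Then either $Z$ is a function of a row score plus a column score, or there is one finite-rank $W$ such that $Z$ and all its finite-rank transforms are polynomials in $W$. In the second case a transform of rank $s$ has degree at most $2s^2-s$. We give two consequences. Among arbitrary finite matrices of bounded rank, the logistic and probit links keep the rank bounded only when every link does. Outside the additive case, any consistent fit of the model recovers the latent matrix up to a polynomial of bounded degree, even if the rank is overestimated.

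## 1 Introduction

Matrix completion asks for the missing entries of a partially observed matrix, and most guarantees for it rest on low rank. Ganti, Balzano and Willett [1] observed that an entrywise nonlinearity tends to destroy low rank. They proposed the monotonic matrix completion (MMC) model $M=g(Z)$, in which the low-rank matrix $Z$ and the monotonic transfer function $g$ are both unknown.

A nonlinearity does not always raise the rank. For $x,y\in(0,\pi/2)$ let $W=\cos x\cos y+2\sin x\sin y$. Then

$$W^2-\tfrac45=\tfrac1{20}(5\cos 2x-3)(5\cos 2y-3)+\sin 2x\sin 2y. \tag{1}$$

Sampling $x$ for the rows and $y$ for the columns gives arbitrarily large matrices of rank two that a nonlinear increasing function maps to rank two. Transcendental functions can do the same, since $e^z$ maps $x+y$ to $e^xe^y$. We therefore ask:

> For which pairs $(Z,g)$ do both $Z$ and $g(Z)$ have low rank?

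This is also the identifiability question for MMC. If $g_1(Z_1)=g_2(Z_2)$ with strictly increasing links, then $(Z_1,\ g_2^{-1}\circ g_1)$ is such a pair.

### 1.1 Our model and contributions

Let $\mathcal X,\mathcal Y$ be open convex subsets of Euclidean spaces of any dimensions. A *kernel* is a real function $Z$ on $\mathcal X\times\mathcal Y$, and it generates the matrices $(Z(x_i,y_j))$. Its *rank* is the least $r$ for which

$$Z(x,y)=\sum_{k=1}^r u_k(x)v_k(y)$$

with measurable factors. Kernels that agree almost everywhere are identified. The latent vectors $u(x),v(y)\in\mathbb R^r$ need not fill an open set, and may lie on curves.

A *transfer function* is a Borel function on the range of $Z$ that is bounded on compact sets. This covers every monotonic function and every continuous one. Our contributions are as follows.

1. For every analytic kernel of finite rank with no constant row or column, we classify the transfer functions that keep the rank finite (Theorem 1).
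2. For finite matrices, with no latent model assumed, we characterize the tame analytic links that keep the rank bounded only for trivial reasons (Theorem 2).
3. We determine what a consistent MMC fit recovers about the latent matrix (Theorem 3).

## 2 Related work

The closest results concern functions that preserve low rank on a whole class of matrices. Guillot, Khare and Rajaratnam [2] treat positive semidefinite matrices of bounded rank. Alman et al. [3] show, under mild regularity, that only polynomials send every low-rank matrix to a matrix of deficient rank. Such arguments are free to choose their test matrices, whereas our hypothesis concerns a single given $Z$. Balov [4] gives criteria for an analytic kernel to have finite rank. Park [5] studies finite-rank restrictions of potentials on spheres, and enlarges a finite-rank set to an analytic arc using the residual that we use in Appendix D.

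Uniqueness under an unknown monotonic distortion is studied in ordinal embedding [6, 7, 8]. These results can work from weaker ordinal data than ours, but they assume that the points fill a set with interior in the space or sphere where they are fitted. Theorem 3 allows any analytic latent geometry and any fitted rank. Lienkaemper [9] bounds the latent rank from below using the order of the entries.

The kernel $x+y$ is the classical case of Levi-Civita [10]. Additive structure is also the exception in the Elekes–Rónyai theorem [11], and we detect it by the same classical test on a ratio of partial derivatives. Our degree bound parallels Zannier's quadratic bound for composite polynomials with few terms [12], with rank in place of the number of terms. Comparing the zeros and poles of a Wronskian is a standard device [13]. Its use in Lemma 2 was suggested by the algebraicity criteria for foliations of Bogomolov–McQuillan and Bost [14, 15].

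We know of no earlier classification for a general fixed kernel.

## 3 Two ways to preserve low rank

**Exponential polynomials.** An exponential polynomial is a real solution $f$ of a homogeneous linear differential equation with constant coefficients. Its translates span a finite-dimensional space, so $f(t+t')$ has finite rank. Conversely, suppose that $f$ is analytic and $f(t+t')$ has rank $r$ on a box. Then $f,f',\dots,f^{(r)}$ are linearly dependent, so $f$ is an exponential polynomial. This is Levi-Civita's argument.

### 3.1 Additive kernels

Call $Z$ *additive* if $Z=f(a(x)+b(y))$, with $a,b$ analytic and $f$ an exponential polynomial. Replacing $f$ by another exponential polynomial keeps the rank finite. This accounts for the links $e^z$, $\log z$, $z^\alpha$ and $\cos(\alpha\arccos z)$.

### 3.2 Polynomials in a common kernel

If $W$ has finite rank, so does every polynomial in $W$. Hence a link that sends $P(W)$ to $Q(W)$ preserves finite rank. Equation (1) is an example.

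In both constructions the link is *exceptional*. By this we mean that $g(f(t))=\tilde f(t)$ on some open interval, for exponential polynomials $f,\tilde f$ with $f$ nonconstant.

## 4 Rank analysis of MMC

We make two assumptions.

- **A1.** $Z$ is real analytic and has finite rank $r$.
- **A2.** No row $Z(x,\cdot)$ and no column $Z(\cdot,y)$ is constant.

Any analytic kernel that depends on both variables satisfies A2 on some box. A2 excludes piecewise effects such as $\max(0,xV)=\max(0,x)V$, where $x$ is a scalar and $V$ is a positive kernel.

**Theorem 1.** *Assume A1 and A2.*

*(a) If $Z=f(a+b)$ is additive, then $g(Z)$ has finite rank if and only if $g(Z)=\tilde f(a+b)$ for an exponential polynomial $\tilde f$.*

*(b) If $Z$ is not additive, there is an analytic kernel $W$ of finite rank with the following property. For every transfer function $g$, the kernel $g(Z)$ has finite rank if and only if $g(Z)=Q(W)$ for a polynomial $Q$. If that rank is $s$, then*

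$$\deg Q\le 2s^2-s.$$

*In particular, $Z=P(W)$ with $\deg P\le 2r^2-r$.*

The next result concerns arbitrary finite matrices. Call a matrix a *$C$-patchwork* if its rows and its columns can each be divided into at most $C$ classes so that every block has all rows equal or all columns equal. A $C$-patchwork has rank at most $2C$ after any entrywise function is applied.

Call $g$ *tame* if it is definable in an o-minimal expansion of the real field with analytic cell decomposition. The logistic, softplus and arctangent functions are tame [16], and so is the Gaussian distribution function [17].

**Theorem 2.** *For a tame analytic $g:\mathbb R\to\mathbb R$, the following are equivalent.*

*(i) $g$ is not exceptional.*

*(ii) For all $r,s$ there is $C=C(g,r,s)$ such that every real matrix $Z$, of any size, with $\operatorname{rank}Z\le r$ and $\operatorname{rank}g(Z)\le s$ is a $C$-patchwork.*

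Finally, we return to estimation.

**Theorem 3.** *Let $Z$ and $W$ be as in Theorem 1(b), and let $g^\star$ be strictly increasing. Let $(x_i)$ and $(y_j)$ be independent i.i.d. sequences with positive densities on $\mathcal X$ and $\mathcal Y$. Put $M_n=(g^\star(Z(x_i,y_j)))_{i,j\le n}$ and $W_n=(W(x_i,y_j))_{i,j\le n}$, and fix $s$.*

*Almost surely, for all matrices $\hat Z_n\in[-1,1]^{n\times n}$ of rank at most $s$ and all nondecreasing $\hat g_n$,*

$$\frac{\|\hat g_n(\hat Z_n)-M_n\|_F^2}{n^2}\to0\quad\Longrightarrow\quad \min_{\deg Q\le 2s^2-s}\frac{\|\hat Z_n-Q(W_n)\|_F^2}{n^2}\to0 .$$

All proofs are in the appendix.

**Interpretation of our results.** Theorem 1 says that the two constructions of Section 3 are the only ones. Outside the additive case, one kernel $W$ serves all transfer functions at once. An unknown link is an infinite-dimensional parameter, but at a given rank it leaves only a finite-dimensional ambiguity.

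Theorem 3 applies to any estimator in the MMC class whose mean squared error vanishes, whatever the sampling scheme and noise. The fitted factors need no smoothness. A constant $Q$ corresponds to a collapsed fit, which a uniform Lipschitz bound on $\hat g_n$, as in [1], rules out.

## 5 Examples

### 5.1 Common transfer functions

None of the following is exceptional. In each case an identity $g(f)=\tilde f$ would extend to an identity between entire functions.

- **Logistic.** From $\tilde f\cdot(1+e^{-cf})=1$, the function $\tilde f$ omits $0$ and $1$. Picard's theorem makes $\tilde f$ constant, and hence $f$ too.
- **Softplus.** From $e^{\tilde f}=1+e^f$, the function $e^f$ omits $0$ and $-1$.
- **Arctangent.** From $f\cos\tilde f=\sin\tilde f$, the function $f$ omits $\pm i$.
- **Probit.** Differentiating shows that $e^{f^2/2}$ is a multiple of $f'/\tilde f'$, so it has order at most one. Then $f^2$ is affine, which is impossible for a nonconstant entire $f$.

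For these links, Theorem 2 shows that $\operatorname{rank}g(Z)\to\infty$ as $n\to\infty$, uniformly over all $n\times n$ matrices of rank at most $r$ with distinct entries. The rank growth that [1] illustrates on one matrix is therefore unavoidable.

Suppose instead that the rows and columns are sampled, with densities, from a kernel satisfying A1 and A2. Then the transformed matrix has full rank almost surely, because by Theorem 1 its minors are nonzero analytic functions.

### 5.2 Sharpness

The kernel $W$ in (1) is not additive, since

$$W_x/W_y=(2\tan y-\tan x)/(2\tan x-\tan y)$$

is not a function of $x$ times a function of $y$. So "polynomial" cannot be replaced by "affine" in Theorem 3, even when the true rank is known.

The inner product on $\mathbb R^2$ is not additive either, and its $d$th power has rank $d+1$. So the degree bound cannot be lowered below $s-1$.

## 6 Conclusions and future work

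We have classified the ways in which a transfer function can preserve the finite rank of an analytic kernel. Several quantitative questions remain. The constant in Theorem 2 is not explicit, Theorem 3 gives no rate, and the best degree bound lies between $s-1$ and $2s^2-s$. We also do not know whether the rank of $W$ is bounded in terms of $r$. That would be an analogue of Zannier's theorem on composite lacunary polynomials [18].

# Appendix

## A Notation and technical facts

Appendices A–C assume A1 and A2, and there subscripts on $x,y$ denote coordinates. In a shortest representation of a kernel, the factors are linearly independent and are linear combinations of its rows or columns. They therefore inherit local boundedness and analyticity.

We use the *Wronskian criterion* [19]: holomorphic functions $p_1,\dots,p_k$ on a connected open set are linearly independent if and only if the matrix $(\partial^\alpha p_l)_{|\alpha|\le k-1,\ l\le k}$ has rank $k$ over the meromorphic functions.

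### A.1 Germs

Fix $(x^\circ,y^\circ)$ where $\nabla_xZ$ and $\nabla_yZ$ are both nonzero, say $\partial_{x_1}Z\ne0\ne\partial_{y_1}Z$. Put $z^\circ=Z(x^\circ,y^\circ)$.

Let $K$ and $F$ be the fields of complex meromorphic germs at $x^\circ$ and $y^\circ$. The ring $R=K\otimes_{\mathbb C}F$ embeds in the meromorphic germs at $(x^\circ,y^\circ)$. A holomorphic germ lies in $R$ exactly when it has finite rank. We study the ring

$$A=\{h\text{ holomorphic at }z^\circ:\ h(Z)\in R\}.$$

Call $Z$ *locally additive* if $\Psi(Z)=a(x)+b(y)$ for a nonconstant holomorphic germ $\Psi$ at $z^\circ$.

### A.2 Divisors

Any finitely many elements of $R$ lie in $R_0=K\otimes F_0$ for some finitely generated subfield $F_0\subset F$. Let $Y$ be a smooth projective complex variety with function field $F_0$. Its base change $Y_K$ has function field $\operatorname{Frac}R_0$.

Call a prime divisor of $Y_K$ *fixed* if it comes from $Y$, and *moving* otherwise. The moving divisors are the height-one primes of the normal Noetherian domain $R_0$. For a divisor $\Delta$ on $Y$, write

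$$L(\Delta)=H^0(Y_K,\Delta)=K\otimes H^0(Y,\Delta).$$

In particular, $L(0)=K$. We need four standard facts.

**D1.** An element of $\operatorname{Frac}R_0$ lies in $R$ if and only if it has no moving pole. Indeed, $R$ is free over $R_0$ with a basis containing $1$, so $R\cap\operatorname{Frac}R_0=R_0$. Also, $R$ is integrally closed, because every $R_0$ is.

**D2** (Rosenlicht's lemma). Every unit $H$ of $R$ is a *product* $\alpha(x)\beta(y)$. Indeed, $\operatorname{div}H=-\Delta$ is fixed, and $KH=L(\Delta)=K\otimes H^0(Y,\Delta)$.

**D3.** Let $\xi$ be a vector field in $x$ with coefficients in $K$, and let $\nu$ be the valuation of a fixed prime divisor. Then $\nu(\xi H)\ge\nu(H)$, because $\xi$ preserves the local ring and kills a uniformizer taken from $F_0$. Hence $\xi$ preserves each $L(\Delta)$.

**D4.** Let $\Delta$ be effective. There is a constant $C$ such that every nonzero $H\in L(k\Delta)$ vanishes to order at most $Ck$ along any moving divisor. Indeed, in a projective embedding the effective divisor $\operatorname{div}H+k\Delta$ has degree $k\deg\Delta$.

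## B Towards proof of Theorem 1

### B.1 Regularity

**Lemma 1.** *If $G=g(Z)$ has finite rank, then it agrees almost everywhere with an analytic kernel.*

*Proof.* Take a shortest representation $G=\sum_{l\le s}p_l(x)q_l(y)$, and fix $y^*\in\mathcal Y$. Let $\chi(x)$ be a smooth test function on whose support some $\partial_{x_i}Z(\cdot,y^*)$ does not vanish. Put $\mu=\partial_{y_j}Z/\partial_{x_i}Z$.

Near $\operatorname{supp}\chi\times\{y^*\}$ we have $\partial_{y_j}G=\mu\,\partial_{x_i}G$ as distributions. For smooth $g$ this is the chain rule. The general case follows by mollifying $g$, since $Z$ is a submersion there. Integrating against $\chi$ gives

$$\sum_l\Big(\int\chi p_l\,dx\Big)\partial_{y_j}q_l=-\sum_l\Big(\int\partial_{x_i}(\chi\mu)\,p_l\,dx\Big)q_l .$$

The coefficients on the right are analytic in $y$ near $y^*$.

By A2, $\nabla_xZ(\cdot,y^*)\neq0$ almost everywhere. The $p_l$ are independent, so the vectors $(\int\chi p_l)_l$ span $\mathbb R^s$ as $\chi$ varies. Hence $\partial_{y_j}q=\Lambda_j(y)q$ near $y^*$, with analytic matrices $\Lambda_j$. Repeated differentiation shows that $q$ is smooth. Solving the system along rays from $y^*$ shows that it is analytic. The same argument applies to $p$. ∎

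### B.2 The structure of $A$

In Sections B.2 and B.3 we assume that $Z$ is not locally additive.

**Lemma 2.** *Every $h\in A$ is algebraic over $\mathbb C(z)$.*

*Proof.* Suppose that $h\in A$ is transcendental. Let $\xi$ and $\zeta$ be vector fields in $x$ and in $y$, with coefficients in $K$ and $F$, such that $\xi Z\ne0\ne\zeta Z$. We first show that $\lambda=\xi Z/\zeta Z$ is a product.

Choose $R_0$ containing $Z$, $h(Z)$ and $\zeta Z$, and an effective $\Delta$ with $Z,h(Z)\in L(\Delta)$. The $k=\binom{D+2}2$ monomials $h_1,\dots,h_k$ of degree at most $D$ in $z$ and $h$ are linearly independent. So their Wronskian $\mathrm{Wr}$ is nonzero. By the chain rule,

$$H_\xi:=\det\big(\xi^{i-1}[h_j(Z)]\big)_{i,j\le k}=(\xi Z)^{\binom k2}\,\mathrm{Wr}(Z),$$

and likewise for $\zeta$. Therefore

$$H_\xi=\lambda^{\binom k2}H_\zeta .$$

By D3, $H_\xi\in L(kD\Delta)$. The determinant $H_\zeta$ lies in $R\cap\operatorname{Frac}R_0$, so it has no moving pole. If $\lambda$ had a moving zero, D4 would give $\binom k2\le CkD$, which fails for large $D$.

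Hence $1/\lambda\in R$ by D1. Exchanging the roles of $x$ and $y$ gives $\lambda\in R$. By D2, $\lambda$ is a product.

Now choose local coordinates with $x_1=Z(x,y^\circ)$ and $y_1=Z(x^\circ,y)$. Suppose that $\theta=\partial_{x_i}Z/\partial_{x_1}Z\neq0$ for some $i>1$. As a quotient of products, $\theta=\alpha(x)\beta(y)$.

Choose $c\in K$ with $c\alpha$ nonconstant, and take $\xi=\partial_{x_1}+c\,\partial_{x_i}$. We have $\xi Z\ne0$, since $\xi Z=1$ at $y=y^\circ$. So $1+c\alpha\beta$ is also a product, which forces $\beta$ to be constant. But $\theta$ vanishes at $y=y^\circ$, so $\theta=0$, a contradiction.

The same reasoning applies in $y$, so $Z$ depends only on $x_1,y_1$. The nonvanishing product $\partial_{x_1}Z/\partial_{y_1}Z$ can be written as $a'(x_1)/b'(y_1)$, where $a,b$ are local coordinates. Then $\partial_aZ=\partial_bZ$, so $Z$ is an invertible function of $a+b$. This contradicts our assumption. ∎

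The next proof adapts the standard fact that logarithmic 1-forms on a product split into forms on the factors.

**Lemma 3.** *Every finite subset of $A$ lies in $\mathbb C[w]$ for some $w\in A$.*

*Proof.* Take the algebra generated by the subset and $z$, and let $A_1$ be its integral closure in its fraction field. By Lemma 2, $A_1$ is the coordinate ring of a smooth irreducible affine curve $\Gamma$. Both $R$ and the ring of holomorphic germs are integrally closed, so $A_1\subset A$. It suffices to show that $\Gamma$ is the affine line.

Suppose not. If $\Gamma$ has genus $\gamma$ and $k$ points at infinity, then $\gamma+k-1\ge1$. By Riemann–Roch there is a nonzero regular 1-form $\omega$ on $\Gamma$ with at most simple poles at infinity. Write $\omega=\sum f_i\,dh_i$ with $f_i,h_i\in A_1$. As a germ at $z^\circ$, $\omega=d\Psi$ with $\Psi$ nonconstant.

Choose $R_0$ containing $h(Z)$ for all $h\in A_1$. For $\partial=\partial_{x_j}$, put

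$$H=\partial[\Psi(Z)]=\sum_i f_i(Z)\,\partial[h_i(Z)]\in R_0 .$$

Let $\nu$ be the valuation of a fixed prime divisor. Through $h\mapsto h(Z)$ it restricts to $\mathbb C(\Gamma)$. There it is either trivial or a positive multiple of the order at a point of the completed curve. Let $\tau$ be a uniformizer at that point, with $\tau=z$ in the trivial case.

Then $\omega=\phi\,d\tau/\tau$ with $\nu(\phi(Z))\ge0$. By D3,

$$\nu(H)=\nu(\phi(Z))+\nu\big(\partial[\tau(Z)]/\tau(Z)\big)\ge0 .$$

So $H$ has no poles at all, and $H\in K$. All mixed derivatives of $\Psi(Z)$ therefore vanish. Thus $Z$ is locally additive, a contradiction. ∎

### B.3 Bounding the degree

We begin with an analogue of Hajós's lemma on the roots of sparse polynomials.

**Lemma 4.** *Let $w\in A$ be nonconstant and put $W=w(Z)$. If $Q\neq0$ is a polynomial and $Q(W)$ has rank at most $s$, then every root of $Q$ has multiplicity less than $s$.*

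*Proof.* Take a shortest representation $Q(W)=\sum p_lq_l$. By the Wronskian criterion, $q_1$ is a $K$-linear combination of the derivatives $\partial_x^\alpha[Q(W)]$ with $|\alpha|<s$. If $c$ is a root of multiplicity at least $s$, then $W-c$ divides all of these in $R$. So it divides the unit $q_1$, and D2 gives $W-c=\alpha(x)\beta(y)$, with holomorphic factors.

If $w(z^\circ)=c$, then $W$ is constant on $x=x^\circ$ or on $y=y^\circ$, which makes $w$ constant. Otherwise $\Psi=\log(w-c)$ shows that $Z$ is locally additive. Both are contradictions. ∎

Let $h_0\in A$ be nonzero, with shortest representation $h_0(Z)=\sum_{l\le s}p_lq_l$. Define

$$U=\operatorname{span}(p_1,\dots,p_s),\qquad S(h_0)=\{h\in A:\ h(Z)\in U\otimes F\}.$$

This space contains $h_0$. Its dimension is at most $s$, because $h\mapsto h(Z(\cdot,y^\circ))$ embeds it in $U$.

**Lemma 5.** *Let $w\in A$, and suppose that $\mathbb C[w]$ contains $z$ and $S=S(h_0)$. Then every element of $S$ has degree at most $2s^2-s$ in $w$.*

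*Proof.* Since $z\in\mathbb C[w]$, the function $t=w(z)$ is a local coordinate. Put $t^\circ=w(z^\circ)$ and $W=w(Z)$. Regard $S$ as a space of polynomials in $t$, of dimension $\rho$ with $1\le\rho\le s$.

**Step 1: differential equations of low degree for $S$.** Let $\{\mathcal L_j\}$ be a $K$-basis, with holomorphic coefficients, of the differential operators in $x$ of order at most $s$ that kill $U$. By the Wronskian criterion, their common solutions at any point near $x^\circ$ are exactly $U$. The chain rule gives

$$\mathcal L_j[h(W)]=\sum_{k=0}^sH_{jk}\,h^{(k)}(W),$$

where $H_{jk}$ is a $K$-linear combination of products of $k$ derivatives of $W$ in $x$.

Choose $R_0\ni W$. The polar divisor $\Delta$ of $W$ is fixed and nonzero. Put $B_k=L(k\Delta)$, so that $B_k=0$ for $k<0$. By D3, $H_{jk}\in B_s$.

Multiplication by $W$ maps $B_{k-1}/B_{k-2}$ injectively into $B_k/B_{k-1}$, because the poles of $W$ are exactly $\Delta$. Choose complex subspaces $N_k$ with $B_k=(B_{k-1}+WB_{k-1})\oplus N_k$. By induction,

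$$B_k=\bigoplus_{i+l\le k}W^iN_l.$$

Bases of the $N_l$ therefore form a family $\{e_\beta\}$ that is independent over $\mathbb C[W]$. In this family each $H_{jk}$ has coefficients of degree at most $s$. We obtain a finite expansion

$$\mathcal L_j[h(W)]=\sum_\beta e_\beta\cdot(\mathcal D_{j\beta}h)(W). \tag{2}$$

Each $\mathcal D_{j\beta}$ is an ordinary differential operator of order at most $s$, with polynomial coefficients of degree at most $s$.

By independence, these operators kill $S$. Conversely, suppose that they kill a germ $h$ at a point $t'$ near $t^\circ$. The map $W(\cdot,y^\circ)$ sends a disc in the $x_1$-line through $x^\circ$ biholomorphically onto a neighbourhood of $t^\circ$. By (2), $h(W(\cdot,y^\circ))$ agrees with an element of $U$ near the preimage of $t'$. This continues $h$ to the whole neighbourhood. Applying (2) again gives $h\in S$.

So the common solutions of the $\mathcal D_{j\beta}$ at every point near $t^\circ$ are exactly $S$.

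**Step 2: the annihilator of $S$.** Write $\partial=d/dt$. For $N\ge s$, let $O_N$ be the $\mathbb C(t)$-space of operators of order at most $N$. Let $T_N\subset O_N$ be spanned by those $\partial^i\mathcal D_{j\beta}$ that have order at most $N$. These generators still have coefficients of degree at most $s$.

Let $c_N$ be the codimension of $T_N$. Some $\mathcal D_{j\beta}$ is nonzero, because $S$ is finite-dimensional. So each $T_N$ contains an operator of order exactly $N$. Hence $c_s\le s$ and $c_{N+1}\le c_N$, with equality exactly when $T_{N+1}\cap O_N=T_N$. Also $c_N\ge\rho$, because $T_N$ kills $S$. We can therefore fix $N\le2s-\rho$ with $c_{N+1}=c_N$.

Let $\mathcal D$ be a nonzero element of $T_N$ of least order $e$. Since $\partial T_N\subset T_{N+1}$, the operators $\mathcal D,\partial\mathcal D,\dots,\partial^{N-e}\mathcal D$ all lie in $T_N$. By division with remainder they span it, so $c_N=e$.

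The $e$ independent solutions of $\mathcal D$ at an ordinary point near $t^\circ$ then solve every $\mathcal D_{j\beta}$. Step 1 gives $e\le\rho$. Thus $c_N=\rho$, and $T_N$ is the full annihilator of $S$ in $O_N$.

**Step 3: comparing minors.** Take a basis $h_1,\dots,h_\rho$ of $S$ with degrees $d_1<\dots<d_\rho$, and let $\mathbf J=(h_i^{(k)})_{i\le\rho,\ 0\le k\le N}$. Let $\mathbf D$ be the coefficient matrix of a basis of $T_N$ chosen among its generators.

The row spaces of $\mathbf J$ and $\mathbf D$ are orthogonal complements over $\mathbb C(t)$. So, up to sign, the maximal minors of $\mathbf D$ are the complementary minors of $\mathbf J$ times one nonzero rational function $\kappa$.

By Lemma 4, $\mathbf J(t)$ has full row rank at every $t\in\mathbb C$. Its maximal minors are therefore coprime, and $\kappa$ is a polynomial. One of these minors is the Wronskian of the $h_i$, whose degree is $\sum_i(d_i-i+1)$. Hence

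$$d_\rho-\rho+1\le s(N+1-\rho)\le s(2s-2\rho+1).$$

The resulting bound on $d_\rho$ is largest at $\rho=1$, where it equals $2s^2-s$. ∎

**Proposition 1.** *There is $w$ with $A=\mathbb C[w]$. If $Q(w(Z))$ has rank $s$, then $\deg Q\le2s^2-s$.*

*Proof.* By Lemma 3 there are $w\in A$ with $S(z)\subset\mathbb C[w]$. By Lemma 5 the degree of $z$ in any such $w$ is bounded. Choose $w$ to maximize it.

For $h\in A$, Lemma 3 gives $w_1\in A$ with $w,h\in\mathbb C[w_1]$. By maximality $w$ is affine in $w_1$, so $h\in\mathbb C[w]$. Lemma 5 now applies to every nonzero element of $A$. ∎

## C Proof of Theorem 1

The "if" statements were shown in Section 3. Suppose that $G=g(Z)$ has finite rank. By Lemma 1 we may take $G$ analytic. In local coordinates that include $Z$, it is almost everywhere a function of $Z$ alone. So $G=h(Z)$ near $(x^\circ,y^\circ)$ for a real germ $h\in A$.

Below, $\mathcal X_0\times\mathcal Y_0$ is a small box around that point. It remains to extend the local structure to all of $\mathcal X\times\mathcal Y$.

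**The locally additive case.** Let $\Psi(Z)=a+b$, so that $\Psi'(Z)\partial_{x_1}Z=\partial_{x_1}a$. If $\Psi'(z^\circ)=0$, then setting $x=x^\circ$ and varying $y$ gives $\Psi'\equiv0$. We may therefore scale to $\Psi'(z^\circ)=1$ and take real parts. This gives $Z=f(a+b)$ and $G=\tilde f(a+b)$ on the box. By Levi-Civita's argument, $f$ and $\tilde f$ are exponential polynomials.

Let $T$ be the span of the translates of $f$. By analytic continuation in $x$, we have $Z(x,y)=f_x(b(y))$ on $\mathcal X\times\mathcal Y_0$, where $x\mapsto f_x\in T$ is analytic. On $\mathcal X_0$,

$$\partial_{x_i}f_x=(\partial_{x_i}a)\,f_x' .$$

By analyticity the vectors $\partial_{x_i}f_x$ and $f'_x$ remain parallel on $\mathcal X$, and $f_x'\ne0$ by A2. So $da$ extends to a closed analytic form on the convex set $\mathcal X$, and $a$ extends. The same holds for $b$. Both identities then hold everywhere, and $Z$ is additive.

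Conversely, an additive kernel is locally additive with its given $a,b$. This proves (a).

**The remaining case.** Normalize the generator in Proposition 1 by $w(z^\circ)=0$ and $w'(z^\circ)=1$. This determines it uniquely. Since $A$ is stable under complex conjugation, $w$ is real. Put $W=w(Z)$. Near $(x^\circ,y^\circ)$ we have $Z=P(W)$ and $G=Q(W)$, with real polynomials obeying the stated degree bounds.

Take a shortest representation $W=\sum_{l\le k}a_l(x)b_l(y)$. We continue the $a_l$ along a path in $\mathcal X$. The identity $P(W)=Z$ persists for $y\in\mathcal Y_0$. Suppose that the continuation exists up to, but not including, a point $x^*$.

By A2 we can choose $y^1,\dots,y^k\in\mathcal Y_0$ such that $(b_l(y^j))$ is invertible and no $Z(x^*,y^j)$ is a critical value of $P$. Near $x^*$, the roots of $P(t)=Z(x,y^j)$ are distinct analytic functions of $x$, and $W(x,y^j)$ follows one of them. So each $W(\cdot,y^j)$ continues through $x^*$, and hence so do the $a_l$.

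By the monodromy theorem the $a_l$ extend to $\mathcal X$. The $b_l$ extend in the same way. The identities $Z=P(W)$ and $G=Q(W)$ now hold everywhere, and $W$ does not depend on $g$. This proves (b). ∎

## D Proof of Theorem 2

**(ii) implies (i).** Suppose that $g(f)=\tilde f$ on an interval, which we shrink until $f$ is injective on it. Choose $a_i,b_j$ so that the $n^2$ sums $a_i+b_j$ are distinct and lie in that interval. The matrices $Z=(f(a_i+b_j))$ and $g(Z)$ have ranks bounded independently of $n$. But $Z$ has distinct entries, so it is not a $C$-patchwork for $C<n$.

**(i) implies (ii).** We use analytic cell decomposition in the following form. Every member of a definable family splits into a bounded number of cells, drawn from finitely many definable families. Each cell is a point or is analytically diffeomorphic to an open cube.

Write $Z_{ij}=\langle u_i,v_j\rangle$ with $u_i,v_j\in\mathbb R^r$. Let $M_0$ be a largest invertible submatrix of $g(Z)$, on rows $i_l$ and columns $j_k$. Define the residual

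$$\Phi(u,v)=g(\langle u,v\rangle)-\sum_{k,l}g(\langle u,v_{j_k}\rangle)\,(M_0^{-1})_{kl}\,g(\langle u_{i_l},v\rangle).$$

It is analytic and vanishes at every pair $(u_i,v_j)$. It belongs to a definable family that depends only on $g,r,s$.

We split the matrix recursively into submatrices, each with its row vectors in a cell $X$ and its column vectors in a cell $Y$. Start with $X=Y=\mathbb R^r$, and stop when $\Phi\equiv0$ on $X\times Y$. Otherwise there are two possibilities.

- Some column $j$ of the submatrix has $\Phi(\cdot,v_j)\not\equiv0$ on $X$. Then all row vectors of the submatrix lie in $\{u\in X:\Phi(u,v_j)=0\}$.
- There is no such column. Then all its column vectors lie in $\{v\in Y:\Phi(\cdot,v)\equiv0\text{ on }X\}$.

By analyticity, the new set has smaller dimension than its cell. Decompose it into cells and split the submatrix accordingly.

The recursion has depth at most $2r$, and at each depth the sets belong to finitely many definable families. So the number of final submatrices is bounded in terms of $g,r,s$.

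On a final product $X\times Y$, the kernels $\langle u,v\rangle$ and $g(\langle u,v\rangle)$ are analytic and have finite rank. If the first depended on both variables, it would satisfy A1 and A2 on a small box. Theorem 1 would then make $g$ exceptional.

So every final submatrix has all rows equal or all columns equal. The common refinement of their row sets, and of their column sets, exhibits $Z$ as a patchwork. ∎

## E Proof of Theorem 3

Almost surely, the empirical distributions of the $x_i$ and of the $y_j$ converge weakly, and so do their products. We work on this event. Sample averages then converge to means for every bounded, almost everywhere continuous function of finitely many row and column parameters.

The level sets of $Z$ are null. So every monotonic function of $Z$ is continuous almost everywhere, and the law of $g^\star(Z)$ has no atoms.

It suffices to show that every subsequence has a further subsequence along which the conclusion holds. Define the nondecreasing functions

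$$h_n(t)=\sup\big(\{-1\}\cup\{z\in[-1,1]:\hat g_n(z)\le t\}\big).$$

By Helly's selection theorem, we may assume that $h_n\to h$ pointwise.

Choose $\delta_n\to0$ so that all but a vanishing fraction of the entries of $\hat g_n(\hat Z_n)-M_n$ have absolute value less than $\delta_n$. For those entries, suppressing the index $n$ on the matrices,

$$h_n(M_{ij}-\delta_n)\le\hat Z_{ij}\le h_n(M_{ij}+\delta_n).$$

By monotonicity, $h_n(t_n)\to h(t)$ whenever $t_n\to t$ and $h$ is continuous at $t$. A uniformly chosen entry of $M_n$ converges to a law without atoms. By the extended continuous mapping theorem, both bounds therefore differ from $h(M_{ij})$ by a quantity tending to zero in probability. With $G=h(g^\star(Z))$, boundedness gives

$$\frac1{n^2}\sum_{i,j}\big(\hat Z_{ij}-G(x_i,y_j)\big)^2\to0. \tag{3}$$

All minors of $\hat Z_n$ of order $s+1$ vanish. By (3), the average absolute value of the corresponding minors of $(G(x_i,y_j))$ tends to zero. Hence $\det(G(x^k,y^l))_{k,l\le s+1}=0$ almost everywhere.

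Up to a constant, this determinant is the kernel of the $(s+1)$st exterior power of the integral operator of $G$ under the sampling distributions. So $G$ has rank at most $s$.

Theorem 1 gives $G=Q(W)$ almost everywhere, with $\deg Q\le2s^2-s$. The function $(G-Q(W))^2$ is bounded, continuous almost everywhere and zero almost everywhere. Its sample average therefore tends to zero. Together with (3), this completes the proof. ∎
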